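# Learning Rates of the Linear Programming SVM: A Short Proof

Claude

*Autonomous unpublished manuscript*

Wu and Zhou (2005) derived learning rates for the linear programming support vector machine under a Tsybakov noise condition. Their proof passes through the quadratic programming SVM and then improves a bound on the norm of the solution by iteration. In this paper we give a short proof that needs neither step. It consists of linear programming duality, one finite set of functions whose discretization error is paid for by the penalty, and one exponential moment. The rate is obtained without the loss of $\epsilon$ in the exponent, and for a wider range of the trade-off parameter. An example shows that one exponent in the original statement has to be replaced by the one used in the original proof.

## 1 Introduction

The linear programming support vector machine (LP-SVM) of Vapnik (1998) is a kernel classifier that penalizes the sum of the coefficients in a kernel expansion. The classical quadratic programming SVM (QP-SVM) penalizes a squared Hilbert space norm instead. An error analysis of LP-SVM was given by Wu and Zhou (2005), and our aim is to prove their theorems by a much shorter argument. We follow their notation closely, and we quote statements and numbers from the manuscript version of their paper.

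Let $X$ be a compact metric space, $Y=\{1,-1\}$, and $K$ a Mercer kernel on $X$. Fix $\kappa\ge1$ with $K(x,x)\le\kappa^2$ for all $x$. Write $K_x=K(x,\cdot)$, and let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$. Thus $\langle g,K_x\rangle_K=g(x)$ and $\|g\|_\infty\le\kappa\|g\|_K$ for $g\in\mathcal H_K$. Elements of $\overline{\mathcal H}_K=\mathcal H_K+\mathbb R$ are written $f=f^*+b$.

Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a parameter $C>0$, LP-SVM solves

$$
\begin{aligned}
\min_{\alpha,\,\xi\in\mathbb R_+^m,\ b\in\mathbb R}\quad&\frac1m\sum_{i=1}^m\xi_i+\frac1C\sum_{i=1}^m\alpha_i\\
\text{subject to}\quad&y_i\Big(\sum_{j=1}^m\alpha_jy_jK(x_i,x_j)+b\Big)\ge1-\xi_i,\qquad i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

Take any solution, chosen measurably in $\mathbf z$, and put

$$
f_{\mathbf z}=f_{\mathbf z}^*+b_{\mathbf z}=\sum_{j=1}^m\alpha_jy_jK_{x_j}+b,\qquad \Omega_{\mathbf z}=\sum_{j=1}^m\alpha_j .
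$$

The classifier is $\operatorname{sgn}(f_{\mathbf z})$, where $\operatorname{sgn}(0)=1$. Let $V(y,t)=(1-yt)_+$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iV(y_i,f(x_i))$. The optimal value of (1.1) is

$$
v_{\mathbf z}=\mathcal E_{\mathbf z}(f_{\mathbf z})+\Omega_{\mathbf z}/C .\tag{1.2}
$$

The choice $\alpha=0$, $b=0$ shows that $v_{\mathbf z}\le1$. From this and the triangle inequality,

$$
\Omega_{\mathbf z}\le C,\qquad\|f_{\mathbf z}^*\|_K\le\kappa\,\Omega_{\mathbf z}.\tag{1.3}
$$

The sample is drawn independently from a Borel probability measure $\rho$ on $X\times Y$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y\mid x)$. The misclassification error $\mathcal R(f)=\rho\{\operatorname{sgn}f(x)\ne y\}$ is smallest for the Bayes rule $f_c=\operatorname{sgn}(f_\rho)$. We want to bound $\mathcal R(f_{\mathbf z})-\mathcal R(f_c)$ in terms of $m$ and $C$.

## 2 Main Results

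Let $\mathcal E(f)=\int V(y,f(x))\,d\rho$, so that $\mathcal E(f_c)=2\mathcal R(f_c)$. We abbreviate

$$
\Delta(f)=\mathcal E(f)-\mathcal E(f_c),\qquad\Delta_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_c).
$$

The projection $\pi f=\max\{-1,\min\{1,f\}\}$ satisfies $V(y,\pi f(x))\le V(y,f(x))$. The three hypotheses below concern approximation, capacity and noise.

**Definition 2.1.** The *regularization error* is $\widetilde{\mathcal D}(C)=\inf_{f\in\overline{\mathcal H}_K}\{\Delta(f)+\frac1{2C}\|f^*\|_K^2\}$. It has *exponent* $0<\beta\le1$ if, for some $c_\beta>0$,

$$
\widetilde{\mathcal D}(C)\le c_\beta C^{-\beta},\qquad\forall C>0.\tag{H1}
$$

**Definition 2.2.** Let $\mathcal B_R=\{g\in\mathcal H_K:\|g\|_K\le R\}$, and let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ in $C(X)$ that cover $\mathcal B_1$. The kernel has *polynomial complexity exponent* $s>0$ if, for some $c_s>0$,

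$$
\log\mathcal N(\varepsilon)\le c_s\varepsilon^{-s},\qquad\forall\varepsilon>0.\tag{H2$'$}
$$

**Definition 2.3.** The measure $\rho$ has *noise exponent* $0\le q\le\infty$ (Tsybakov 2004) if, for some $c_q>0$,

$$
\rho_X\{|f_\rho|\le c_qt\}\le t^q,\qquad\forall t>0.\tag{H3}
$$

For $q=\infty$ this means $|f_\rho|\ge c_\infty$ almost everywhere, and exponents involving $q$ are read as limits. Decreasing $c_q$ preserves (H3), so we assume $c_q\le1$.

Theorems 1, 2 and 3 below correspond to the theorems with the same numbers in Wu and Zhou (2005). The first is their error decomposition.

**Theorem 1.** *For $C>0$, $0<\eta\le1$ and $f\in\overline{\mathcal H}_K$,*

$$
\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\le2\eta\mathcal R(f_c)+\mathcal S+2\Big\{\Delta(f)+\frac{\|f^*\|_K^2}{2\eta C}\Big\},
$$

*where $\mathcal S=\{\mathcal E(\pi f_{\mathbf z})-\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\}+(1+\eta)\{\mathcal E_{\mathbf z}(f)-\mathcal E(f)\}$.*

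From now on $c$ denotes a constant, not always the same, that depends only on $\kappa$ and on the exponents and constants in the hypotheses. The second theorem treats deterministic distributions.

**Theorem 2.** *Assume $\mathcal R(f_c)=0$, (H1) and (H2′). Let $C=m^\zeta$ with $0<\zeta\le\frac1{s+\beta}$. For every $0<\delta<1$, with confidence $1-\delta$,*

$$
\mathcal R(f_{\mathbf z})\le(c/\delta)\,m^{-\beta\zeta}.
$$

*In particular, $\zeta=\min\{\frac1{s+\beta},\frac2{1+\beta}\}$ gives the exponent $\min\{\frac\beta{s+\beta},\frac{2\beta}{1+\beta}\}$.*

The main theorem covers general distributions.

**Theorem 3.** *Assume (H1), (H2′) and (H3), and set*

$$
\zeta_*=\frac{(q+1)(\beta+1)}{s(q+1)+\beta(q+2+qs+s)}.
$$

*Let $C=m^\zeta$ with $0<\zeta\le\zeta_*$. For every $0<\delta<1$, with confidence $1-\delta$,*

$$
\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\le(c/\delta)\,m^{-\beta\zeta/(\beta+1)}.
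$$

*In particular, $\zeta=\min\{2,\zeta_*\}$ gives the exponent*

$$
\min\Big\{\frac{2\beta}{\beta+1},\ \frac{\beta(q+1)}{s(q+1)+\beta(q+2+qs+s)}\Big\},\tag{2.1}
$$

*and $\zeta=\zeta_*$ gives the second entry of this minimum alone.*

**Remark 2.1.** Wu and Zhou obtain (2.1) with an arbitrary $\epsilon>0$ subtracted from the second entry. Their proof uses $\zeta=\min\{2,\zeta_*\}$, in their equation (6.6), but their statement reads $\zeta=\min\{\frac2{\beta+1},\zeta_*\}$. The two choices agree when $\zeta_*\le\frac2{\beta+1}$. In general the stated choice is a misprint: Appendix B shows that the assertion is false with it.

**Remark 2.2.** The original statements allow any dependence of the constant on $\delta$. For the original choices of $C$, Appendix A improves $c/\delta$ to $c\log(3/\delta)$. Neither appendix is used in the proofs of the theorems.

Let us compare the proof with earlier work. Wu and Zhou insert the QP-SVM solution into (1.1) and bound the offset. They then prove a uniform ratio inequality on each ball of $\mathcal H_K$, estimate the sample error of a regularizing function in two parts, and shrink the ball repeatedly. A ramp loss version of the algorithm was later studied by Huang et al. (2014). For regularized risk minimization, repeated shrinking can be avoided by general oracle inequalities; see Steinwart et al. (2007), Steinwart and Christmann (2008, Chapter 7), and, for a recent framework, Schölpple et al. (2026). The standard proof of such an inequality combines a concentration inequality with peeling over a family of balls. An application to (1.1) must still deal with the sample dependent hypothesis space and the offset.

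The proof below has no auxiliary algorithm, no bound on the offset, no sample error for the regularizing function, and no iteration or peeling. Apart from the inequalities of Cauchy–Schwarz, Jensen and Markov, it quotes only the duality theorem of linear programming. The main point is that the penalty is homogeneous of degree one. If a cover at scale $1/C$ is dilated by $\Omega_{\mathbf z}$, its error becomes $\Omega_{\mathbf z}/C$, and this is already a term of the objective. So one cover serves for solutions of every size.

Several ingredients have predecessors.

- The inequality in Lemma 3.1 is implicit in the proof of Proposition 4.1 of Wu and Zhou, where it comes from the dual of QP-SVM. Balcan et al. (2008) give a related passage from kernel margins to $\ell^1$ bounds.
- Letting a penalty pay for discretization is the idea of the variable-distortion covers of Huang et al. (2008); see also Klusowski and Barron (2016).
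- Comparing $\Delta$ with $2\Delta_{\mathbf z}$ is a standard device (Györfi et al. 2002). Balázs et al. (2016) combine it with exponential moments.
- The comparison (4.2) is due to Zhang (2004), who also bounds the error in expectation. The variance estimate in Section 5 and the choice of $\eta$ in Section 6 follow Wu and Zhou. For the variance estimate see also Steinwart and Scovel (2007).

## 3 Dual Estimate

The optimal value of (1.1) can be compared directly with the empirical error of any function in $\overline{\mathcal H}_K$.

**Lemma 3.1.** *For every sample, $C>0$, $0<\eta\le1$ and $f\in\overline{\mathcal H}_K$,*

$$
v_{\mathbf z}\le(1+\eta)\Big\{\mathcal E_{\mathbf z}(f)+\frac{\|f^*\|_K^2}{2\eta C}\Big\}.
$$

*Proof.* If a linear program is feasible and bounded, then it and its dual attain the same optimal value (Schrijver 1986, Chapter 7). For (1.1) this gives numbers $u_1,\dots,u_m$ such that, with $w=\sum_iu_iy_iK_{x_i}$,

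$$
\sum_iu_i=v_{\mathbf z},\qquad0\le u_i\le\frac1m,\qquad\sum_iu_iy_i=0,\qquad y_jw(x_j)\le\frac1C\quad(1\le j\le m).
$$

The last three conditions are the dual constraints for the variables $\xi$, $b$ and $\alpha$. They imply

$$
\|w\|_K^2=\sum_ju_jy_jw(x_j)\le\frac{v_{\mathbf z}}C,\qquad
\mathcal E_{\mathbf z}(f)\ge\sum_iu_i\big(1-y_if(x_i)\big)=v_{\mathbf z}-\langle w,f^*\rangle_K .
$$

Therefore

$$
v_{\mathbf z}\le\mathcal E_{\mathbf z}(f)+\|f^*\|_K\sqrt{v_{\mathbf z}/C}\le\mathcal E_{\mathbf z}(f)+\frac{\|f^*\|_K^2}{2\eta C}+\frac\eta2v_{\mathbf z}.
$$

The lemma follows because $(1-\eta/2)^{-1}\le1+\eta$. □

For a fixed $f$ we have $\mathbf E\,\mathcal E_{\mathbf z}(f)=\mathcal E(f)$. Taking expectations in Lemma 3.1 and then the infimum over $f$ gives

$$
\mathbf E\,v_{\mathbf z}-\mathcal E(f_c)\le2\eta\mathcal R(f_c)+2\widetilde{\mathcal D}(\eta C).\tag{3.1}
$$

## 4 Error Decomposition

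If $h$ takes values in $[-1,1]$, then $V(y,h(x))-V(y,f_c(x))=y(f_c(x)-h(x))$. Hence

$$
\Delta(h)=\int_X|f_c-h|\,|f_\rho|\,d\rho_X .\tag{4.1}
$$

For any measurable $f$, the difference $\mathcal R(f)-\mathcal R(f_c)$ is the integral of $|f_\rho|$ over the set $\{\operatorname{sgn}f\ne f_c\}$. On this set $|f_c-\pi f|\ge1$, so

$$
0\le\mathcal R(f)-\mathcal R(f_c)\le\Delta(\pi f)\le\Delta(f).\tag{4.2}
$$

*Proof of Theorem 1.* Since $\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\le v_{\mathbf z}$, Lemma 3.1 yields

$$
\Delta(\pi f_{\mathbf z})\le\mathcal S+(1+\eta)\Big\{\Delta(f)+\frac{\|f^*\|_K^2}{2\eta C}\Big\}+\eta\,\mathcal E(f_c).
$$

Now use (4.2), $\eta\le1$ and $\mathcal E(f_c)=2\mathcal R(f_c)$. □

For the rates we use a different decomposition, whose sample error involves only finitely many functions. Set

$$
L(C)=\log\mathcal N\Big(\frac1{2\kappa C}\Big)+\log\big(22\kappa^2C^3\big).
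$$

**Proposition 4.1.** *Let $C\ge1$. There is a set $\mathcal F$ of at most $e^{L(C)}$ continuous functions $X\to[-1,1]$ such that, for every sample $\mathbf z$,*

$$
\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\le W_{\mathbf z}+2\{v_{\mathbf z}-\mathcal E_{\mathbf z}(f_c)\}+\frac3C,\qquad
W_{\mathbf z}:=\max_{h\in\mathcal F}\{\Delta(h)-2\Delta_{\mathbf z}(h)\}.
$$

*Proof.* Let $\mathcal U$ be the set of centers of a minimal cover of $\mathcal B_\kappa$ by balls of radius $\frac1{2C}$. It has $\mathcal N(\frac1{2\kappa C})$ elements, each with $\|g\|_\infty\le\kappa^2+\frac12$. Define

$$
\mathcal F=\big\{\pi(kg+n/C):\ g\in\mathcal U,\ \ k,n\in\mathbb Z,\ \ 1\le k\le2C\big\}.
$$

Here $\|kg\|_\infty\le3\kappa^2C$, so $\pi(kg+n/C)$ is one of the constants $\pm1$ whenever $|n|\ge4\kappa^2C^2$. Each pair $(g,k)$ thus contributes at most $8\kappa^2C^2+3\le11\kappa^2C^2$ functions, and $|\mathcal F|\le e^{L(C)}$.

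Given $\mathbf z$, take $k=\lfloor\Omega_{\mathbf z}\rfloor+1$. By (1.3), $k\le2C$ and $f_{\mathbf z}^*/k\in\mathcal B_\kappa$. Choose $g\in\mathcal U$ within $\frac1{2C}$ of $f_{\mathbf z}^*/k$, and $n/C$ within $\frac1{2C}$ of $b_{\mathbf z}$. Then $h=\pi(kg+n/C)\in\mathcal F$ satisfies

$$
\|\pi f_{\mathbf z}-h\|_\infty\le\frac{k+1}{2C}\le\frac{\Omega_{\mathbf z}+2}{2C}.
$$

The functional $\Delta-2\Delta_{\mathbf z}$ is $3$-Lipschitz for the uniform norm. Consequently

$$
\Delta(\pi f_{\mathbf z})\le W_{\mathbf z}+2\Delta_{\mathbf z}(\pi f_{\mathbf z})+\frac{3(\Omega_{\mathbf z}+2)}{2C}
\le W_{\mathbf z}+2\Big\{\Delta_{\mathbf z}(f_{\mathbf z})+\frac{\Omega_{\mathbf z}}C\Big\}+\frac3C .
$$

By (1.2), the expression in braces equals $v_{\mathbf z}-\mathcal E_{\mathbf z}(f_c)$. The result follows from (4.2). □

## 5 Probability Inequality

It remains to bound a maximum over a finite set.

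**Lemma 5.1.** *Assume (H3), and write $L=L(C)$. Then*

$$
\mathbf E\,W_{\mathbf z}\le\frac{10}{c_q}\Big(\frac Lm\Big)^{\frac{q+1}{q+2}}.
$$

*Proof.* Since $W_{\mathbf z}\le6$, we may assume $L\le m$. Put

$$
a=c_q(L/m)^{\frac1{q+2}}\le1,\qquad p=\rho_X\{|f_\rho|<a\}.
$$

By (H3), $ap\le(L/m)^{\frac{q+1}{q+2}}$. (When $q=\infty$, we have $a=c_\infty$ and $p=0$.)

Let $h:X\to[-1,1]$ be measurable and let $\ell=y(f_c(x)-h(x))$. This variable has mean $\Delta(h)$ and sample mean $\Delta_{\mathbf z}(h)$, and $|\ell|\le2$. Where $|f_\rho|\ge a$ we have $\ell^2\le2|f_c-h|\,|f_\rho|/a$. So (4.1) gives $\mathbf E\,\ell^2\le2\Delta(h)/a+4p$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$
\mathbf E\,e^{\pm a\ell/4}\le\exp\Big\{\frac a4\Big(\pm\Delta(h)+\frac12\Delta(h)+ap\Big)\Big\}.\tag{5.1}
$$

Take the minus sign, multiply over the $m$ independent sample points, and sum over $h\in\mathcal F$. This yields

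$$
\mathbf E\exp\Big\{\frac{am}8\big(W_{\mathbf z}-2ap\big)\Big\}\le\sum_{h\in\mathcal F}\mathbf E\exp\Big\{\frac{am}4\Big(\frac12\Delta(h)-\Delta_{\mathbf z}(h)-ap\Big)\Big\}\le e^L.\tag{5.2}
$$

By Jensen's inequality, $\mathbf E\,W_{\mathbf z}\le2ap+8L/(am)$. The choice of $a$ gives the stated bound. □

## 6 Rate Analysis

Take expectations in Proposition 4.1, and apply (3.1) and Lemma 5.1. Under (H3), for all $C\ge1$ and $0<\eta\le1$, we get

$$
\mathbf E\{\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\}\le4\eta\mathcal R(f_c)+4\widetilde{\mathcal D}(\eta C)+\frac3C+\frac{10}{c_q}\Big(\frac{L(C)}m\Big)^{\frac{q+1}{q+2}}.\tag{6.1}
$$

Under (H2′) we have $L(C)\le cC^s$, because $\log C\le C^s/s$.

*Proof of Theorem 2.* Here $|f_\rho|=1$ almost everywhere, so (H3) holds with $q=\infty$ and $c_\infty=1$. With $\eta=1$, (6.1) gives $\mathbf E\,\mathcal R(f_{\mathbf z})\le c\{C^{-\beta}+C^s/m\}$. The second term is at most the first when $\zeta\le1/(s+\beta)$. Apply Markov's inequality. □

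*Proof of Theorem 3.* Take $\eta=C^{-\beta/(\beta+1)}$, so that $(\eta C)^{-\beta}=\eta$. Then (6.1) gives

$$
\mathbf E\{\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\}\le c\Big\{C^{-\frac\beta{\beta+1}}+\Big(\frac{C^s}m\Big)^{\frac{q+1}{q+2}}\Big\}.
$$

For $C=m^\zeta$, the second term is at most the first when

$$
\zeta\Big(s+\frac\beta{\beta+1}\cdot\frac{q+2}{q+1}\Big)\le1,
$$

and this is the condition $\zeta\le\zeta_*$. Since $\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge0$, Markov's inequality completes the proof. □

## Appendix A: Dependence on the Confidence

The bounds $\zeta\le\frac2{1+\beta}$ and $\zeta\le2$ in the original parameter choices played no role above. They enter when one asks for exponential tails. The splitting of the loss used here is taken from Wu and Zhou (2005).

**Proposition A.1.** *Suppose in addition that $\zeta\le\frac2{1+\beta}$ in Theorem 2, or that $\zeta\le2$ in Theorem 3. Then $c/\delta$ can be replaced by $c\log(3/\delta)$.*

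*Proof.* Let $t=\log(3/\delta)\ge1$. Take $q$ and $\eta$ as in the proof of the respective theorem, and put $\widetilde C=\eta C$. In both cases $\widetilde C\le m^{2/(1+\beta)}$, and the required bound is $ct\widetilde C^{-\beta}$. By Section 6, both $1/C$ and $(L/m)^{(q+1)/(q+2)}$ are at most $c\widetilde C^{-\beta}$. The claim is therefore trivial if $L>m$. Otherwise take $a$ and $p$ as in Lemma 5.1.

Choose $f=f^*+b$ with $\Delta(f)+\|f^*\|_K^2/(2\widetilde C)\le2c_\beta\widetilde C^{-\beta}$. We may assume $|b|\le1+\kappa\|f^*\|_K$, since truncating $b$ to this range does not increase the loss at any point. Then

$$
0\le\chi:=V(y,f(x))-V(y,\pi f(x))\le2\kappa\|f^*\|_K\le B:=4\kappa\sqrt{c_\beta}\,\widetilde C^{(1-\beta)/2},
$$

and $B/m\le c\widetilde C^{-\beta}$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbf E\,e^{\chi/B}\le e^{2\mathbf E\chi/B}$. Use the exponential Markov inequality with this bound, with (5.1) for the plus sign, and with (5.2). With confidence $1-3e^{-t}=1-\delta$,

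$$
\begin{aligned}
\frac1m\sum_i\chi(x_i,y_i)&\le2\mathbf E\chi+\frac{Bt}m,\\
\Delta_{\mathbf z}(\pi f)&\le\frac32\Delta(\pi f)+ap+\frac{4t}{am},\\
W_{\mathbf z}&\le2ap+\frac{8(L+t)}{am}.
\end{aligned}
$$

Note that $L\ge1$ and $\mathbf E\chi+\Delta(\pi f)=\Delta(f)$. So the first two lines together give $\Delta_{\mathbf z}(f)\le ct\widetilde C^{-\beta}$, and the third gives $W_{\mathbf z}\le ct\widetilde C^{-\beta}$. By Lemma 3.1,

$$
v_{\mathbf z}-\mathcal E_{\mathbf z}(f_c)\le\eta\,\mathcal E_{\mathbf z}(f_c)+ct\widetilde C^{-\beta}.
$$

The term $\eta\,\mathcal E_{\mathbf z}(f_c)$ vanishes almost surely in Theorem 2, and is at most $2\eta=2\widetilde C^{-\beta}$ in Theorem 3. Proposition 4.1 now gives the claim. □

## Appendix B: An Example

This example justifies Remark 2.1. For $\beta=\frac12$, $s=\frac19$ and $q=\infty$ we have $\zeta_*=\frac94$, and the two entries in (2.1) are $\frac23$ and $\frac34$. With the misprint, the theorem would assert the rate $m^{-2/3}$ for $C=m^{4/3}$.

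**Proposition B.1.** *There are $X$, $K$ and $\rho$ satisfying (H1), (H2′) and (H3) with these exponents such that, for $C=m^{4/3}$ and along a sequence $m\to\infty$,*

$$
\operatorname{Prob}\big\{\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge m^{-3/5}\big\}\to1 .
$$

*Proof.* Let $\{e_j,e_j'\}_{j\ge1}$ be orthonormal in $\ell^2$, and put

$$
\theta_j=100^{-j},\qquad P_j=\theta_j^{5/2}e_j,\qquad Q_j=\theta_j^{3/2}(e_j+e_j').
$$

Let $X$ be the compact set $\{0\}\cup\{P_j,Q_j:j\ge1\}$, and let $K$ be the inner product. Define $\rho$ by the following masses, where $M>0.32$ makes the total equal to one.

| atom | $(0,1)$ | $(0,-1)$ | $(P_j,1)$ | $(P_j,-1)$ | $(Q_j,-1)$ |
|---|---|---|---|---|---|
| mass | $2M$ | $M$ | $2\theta_j$ | $\theta_j$ | $\theta_j^3$ |

We first check the hypotheses. Since $|f_\rho|\ge\frac13$, (H3) holds with $q=\infty$. A function in $\mathcal B_1$ vanishes at $0$ and is bounded by $\theta_j$ at $P_j$ and $Q_j$. Hence $\log\mathcal N(\varepsilon)=O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$, and (H2′) holds for every $s>0$.

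For (H1), let $J=\{j:\theta_j^3>C^{-1/2}\}$. The function $1-2\sum_{j\in J}\theta_j^{-3/2}\langle e_j',\cdot\rangle$ agrees with $f_c$ except at the points $Q_j$ with $j\notin J$, where it equals $1$. Therefore

$$
\widetilde{\mathcal D}(C)\le2\sum_{j\notin J}\theta_j^3+\frac2C\sum_{j\in J}\theta_j^{-3}\le5C^{-1/2}.
$$

Now fix $j$, drop it from the notation, and take $m=\theta^{-5}$, so that $C=\theta^{-20/3}$. By Chebyshev's inequality, with probability at least $1-500\theta^2$, each of the five atoms in the table has empirical frequency between $0.9$ and $1.1$ times its mass. We work on this event.

The offset must be $b_{\mathbf z}=1$. Indeed, $f_{\mathbf z}(0)=b_{\mathbf z}$, and moving the offset to $1$ lowers the empirical loss at the origin by at least $0.7M|b_{\mathbf z}-1|$. It raises the remaining loss by at most $(1-2.7M)|b_{\mathbf z}-1|$, and $1-2.7M<0.7M$.

Let $g=AK_P-A'K_Q$ be the part of $f_{\mathbf z}^*$ contributed by the sample points equal to $P$ or $Q$. Let $\omega\ge|A|$ be the sum of their coefficients $\alpha_i$. By orthogonality, $f_{\mathbf z}=1+g$ at $P$ and $Q$, and $g$ vanishes on the rest of $X$. Moreover,

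$$
g(P)=A\theta^5-A'\theta^4,\qquad g(Q)=A\theta^4-2A'\theta^3=2g(P)/\theta-A\theta^4 .
$$

Setting these coefficients to zero changes the objective (1.2) by at most

$$
-0.7\,\theta|g(P)|+1.1\,\theta^3|g(Q)|-\frac\omega C\le(2.2\,\theta^2-0.7\,\theta)|g(P)|+(1.1\,\theta^7-\theta^{20/3})\,\omega .
$$

Since $\theta\le0.01$, this is negative unless $\omega=0$. Optimality thus forces $g=0$ and $f_{\mathbf z}(Q)=1$. The point $Q$ is misclassified, so $\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge\theta^3=m^{-3/5}$. Let $j\to\infty$. □
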